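\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\genQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\hat}{\widehat}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Non-Gaussian limits for Markov-modulated networks]{Non-Gaussian limits for networks of Markov-modulated infinite-server queues}
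\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an open network of $L$ infinite-server queues with exponential service requirements, modulated by a finite irreducible Markov chain. When the arrivals are sped up by $n$ and the chain by $n^\alpha$, the network is known to have an Ornstein-Uhlenbeck limit, with a phase transition at $\alpha=1$. For $\alpha<1$ this limit can vanish identically at a given queue, and we determine what happens then. In steady state, every queue and every sum of queues has a \emph{depth} $\kappa\in\{1,\dots,L,\infty\}$, computable by linear algebra. Infinite depth is equivalent to an exactly Poisson marginal. At finite depth the phase transition lies at $\alpha=1/\kappa$. Below it the fluctuations have order $n^{1-\kappa\alpha/2}$ and converge to a polynomial functional of Brownian motion of degree $\kappa$, which is Gaussian only if $\kappa=1$. We give sharp bounds on the depth. We also show that, for any fixed background chain with at least two states, the limits of single queues are weakly dense among all continuous stationary processes, as the network and $\alpha$ vary.
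\end{abstract}

\maketitle

\section{Introduction}

An open network of infinite-server queues with constant rates has independent Poisson queue lengths in steady state. When the rates depend on a background Markov chain, the queue lengths become mixed Poisson \cite{OP,CPW}. The mixing distribution is rarely explicit, and much of what is known about it comes from scaling limits.

In the usual scaling, the arrival rates are multiplied by $n$ and the background transition rates by $n^\alpha$. Anderson {\it et al.}~\cite{ABMTD} and Blom {\it et al.}~\cite{BDM} proved Ornstein-Uhlenbeck limits for single queues, and Jansen {\it et al.}~\cite{JMDW} did so for networks in which all parameters are modulated. Arapostathis {\it et al.}~\cite{APZ} obtained steady-state approximations for a wider class of modulated processes. The same picture emerges from all of this work. For $\alpha>1$ the fluctuations are those of the time-averaged system and have order $\sqrt n$. For $\alpha<1$ they come from the background process and have order $n^{1-\alpha/2}$. In both cases they are Gaussian.

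In a network this picture can be incomplete, because for $\alpha<1$ the limit in \cite{JMDW} may be confined to a proper subspace. Take two parallel queues in steady state, each with arrival rate $n$. One has server speed $1/2$, the other has server speed $3/2$, and they exchange speeds at rate $n^\alpha$. For $\alpha<1$ the Ornstein-Uhlenbeck limit of the total population is zero. We will see that the total is asymptotically Poisson as soon as $\alpha>1/2$, and that for $\alpha<1/2$
\begin{equation}\label{eq:intro}
\frac{Q^n_1(t)+Q^n_2(t)-2n}{n^{1-\alpha}}\;\Rightarrow\;\frac14\int_0^\infty e^{-s}\big(W(t)-W(t-s)\big)^2\,\dd s,
\end{equation}
with $W$ a standard Brownian motion. The same degeneracy occurs at an individual queue in \cite[Example~2.2]{JMDW}, where a job's route depends on the background states at both its arrival and its departure.

The goal of this paper is to find all phase transitions and all limits that arise in this way. We attach to each linear combination of queue lengths a \emph{depth} $\kappa$. For open networks in steady state we prove the following.
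\begin{itemize}
\item[$\circ$] For every $\alpha$, a suitable matrix normalization gives the population process a limit with nonsingular covariance. A combination of finite depth $\kappa$ has its phase transition at $\alpha=1/\kappa$, and below it the limit is a Wiener polynomial of degree exactly $\kappa$.
\item[$\circ$] The population of a set of queues is exactly Poisson if its depth is infinite. Otherwise its variance exceeds its mean by an amount of exact order $n^{2-\kappa\alpha}$.
\item[$\circ$] In a network of $L\ge2$ queues, a finite depth is at most $L$, and at most $L-1$ for an individual queue. Both bounds are attained.
\item[$\circ$] As the network and $\alpha$ vary, the limits of individual queues approximate every continuous stationary process. A two-state background process suffices, and only routing probabilities need to be modulated.
\end{itemize}
Depth one is the generic case. Higher depth requires a balance between the rates, which can be forced by symmetry.

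Our arguments draw on several known ideas. Chaos limits that appear when lower-order terms vanish are classical for degenerate U-statistics \cite{RV}. The subspaces that define the depth are reachability spaces of a bilinear control system \cite{DIR}. Scaling each layer of a flag differently is familiar from hypoelliptic diffusions, see e.g.\ \cite{Hab}, and we remove the fast variable by the corrector method of \cite{PSV}. Monmarch\'e and Strickler \cite{MS} expand the invariant measure of a rapidly modulated ODE on a compact manifold to all orders, with a formula for the first coefficient. Our concern is the first order that does \emph{not} vanish, and the limit process at that order. Conditions for a product form of a whole modulated network go back to Zhu \cite{Zhu}; our criterion applies to one marginal at a time. Finally, Nisio \cite{Nisio}, following Wiener, approximated stationary processes by polynomial functionals of white noise, and polynomials of linear filters are universal approximators in systems theory \cite{BC}. What we add to this is that such functionals arise as scaling limits of queue lengths.

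Section~\ref{sec:model} describes the model and defines the depth. Section~\ref{sec:multi} gives a diffusion limit with a separate scale for each depth, which also covers transient systems. Section~\ref{sec:steady} contains the steady-state results listed above. The proofs are collected in Section~\ref{sec:proofs}.

\section{Model and preliminaries}\label{sec:model}

\subsection{The network}
Let $\genQ$ be an irreducible generator on $\{1,\dots,d\}$, $d\ge2$, with invariant distribution $\pi$ and deviation matrix $D=\int_0^\infty(e^{\genQ s}-\one\pi^\tp)\,\dd s$. For a scalar, vector or matrix function $g$ of the background state we write
\[
g^\pi=\sum_i\pi_ig(i),\qquad \hat g(i)=\sum_jD_{ij}g(j),
\]
and we call $g$ \emph{centered} if $g^\pi=0$. Throughout, $B$ is a two-sided Brownian motion in $\R^d$ with covariance matrix $\Sigma=\diag(\pi)D+D^\tp\diag(\pi)$.

Fix $\alpha>0$, let $n\ge1$ be a real parameter, and put $\eps=n^{-\alpha/2}$. The background process $J^n$ has generator $n^\alpha\genQ=\eps^{-2}\genQ$. There are $L$ queues, and the index $0$ stands for the outside world. While $J^n$ is in state $i$, jobs enter queue $l$ at rate $n\lambda_l(i)$, and each job in queue $l$ moves to $m\in\{0,\dots,L\}\setminus\{l\}$ at rate $\mu_{lm}(i)$. The vector of queue lengths is $Q^n(t)$. This is Model~I of \cite{JMDW}, where it is shown to include modulated service requirements (Models II and III).

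Let $e_1,\dots,e_L$ be the unit vectors and let $e_0=0$. Define
\[
M(i)=\sum_{l,m}\mu_{lm}(i)(e_m-e_l)e_l^\tp,\qquad
\Lambda(i,x)=\diag\lambda(i)+\sum_{l,m}\mu_{lm}(i)\,x_l\,(e_m-e_l)(e_m-e_l)^\tp,
\]
and $M=\sum_i\pi_iM(i)$. The fluid limit solves $\rho'=\lambda^\pi+M\rho$ with $\rho(0)\in[0,\infty)^L$. The effect of the modulation is described by the centered functions
\[
A(i)=M(i)-M,\qquad b(i,t)=\lambda(i)-\lambda^\pi+A(i)\rho(t).
\]

The \emph{routing graph} has an edge $l\to m$ whenever $\mu^\pi_{lm}>0$. If every queue has a path to $0$, then $M$ is \emph{stable}, meaning that its eigenvalues have negative real parts. Our steady-state results are proved in the following setting.

\begin{assumption}\label{as:ss}
Every queue has a path to $0$ in the routing graph, and $\rho(t)\equiv\rho=-M^{-1}\lambda^\pi$ has positive entries. The chain $J^n$ is stationary on $\R$, and jobs have been arriving since time $-\infty$.
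\end{assumption}

Positivity of $\rho$ only excludes queues that are never visited. Under Assumption~\ref{as:ss} we write $b(i)$ for $b(i,t)$.

\subsection{Depth}
Let $V_0=\{0\}$, and let $V_1$ be the smallest $M$-invariant subspace of $\R^L$ containing all $b(i,t)$. For $k\ge1$, let $V_{k+1}$ be the smallest $M$-invariant subspace containing $V_k$ and all $A(i)V_k$. Thus
\begin{equation}\label{eq:flag}
b(i,t)\in V_1,\qquad MV_k\subset V_k,\qquad A(i)V_k\subset V_{k+1}.
\end{equation}
These spaces increase strictly up to some index $r\le L$ and are constant from then on. In particular, $V_r$ is invariant under every $M(i)$. The \emph{depth} of a nonzero $v\in\R^L$ is
\[
\kappa(v)=\inf\{k: v\text{ is not orthogonal to }V_k\}\in\mathcal K:=\{1,\dots,r\}\cup\{\infty\}.
\]
The depth of queue $l$ is $\kappa(e_l)$, and that of the total population is $\kappa(\one)$. Depths depend on $\genQ$ only through $\pi$.

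For $1\le k\le r$, let $P_k$ be the orthogonal projection onto $E_k=V_k\cap V_{k-1}^\perp$, and let $P_\infty$ be the one onto $V_r^\perp$. For $k\ge1$, let $\Pi_k$ be the orthogonal projection onto $V_{k-1}^\perp$. Sums involving $P_k$ run over $k\in\mathcal K$.

In the rest of this section Assumption~\ref{as:ss} is in force.

\begin{remark}
If only the arrival rates are modulated, then $A(i)=0$. For a single Model~III queue, split into classes as in \cite[Example~2.3]{JMDW}, each $A(i)$ is a scalar multiple of $M$. In both cases $V_2=V_1$, so every depth is $1$ or $\infty$. This is why the phenomena of this paper do not occur in \cite{ABMTD,BDM}. \hfill$\Diamond$
\end{remark}

\begin{example}
Consider the routing mechanism of \cite[Example~2.2]{JMDW}, with unit arrival and service rates. A job that arrives in background state $i$ joins queue $i$. If it finishes in state $j$, it moves to queue $L=d+1$ with probability $p(i,j)$, and otherwise it leaves. Suppose that $p$ is not constant, and put
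\[
p_1(i)=\sum_j\pi_jp(i,j),\qquad p_2(j)=\sum_i\pi_ip(i,j),\qquad \bar p=p_1^\pi=p_2^\pi .
\]
Then $b_l(i)=\ind{l=i}-\pi_l$ for $l\le d$, while $e_L^\tp b(i)=p_2(i)-\bar p$ and $e_L^\tp Mb(i)=p_1(i)-p_2(i)$. So queue $L$ has depth $1$ unless $p_1\equiv p_2\equiv\bar p$. In that case $Mb(i)=-b(i)$ and $e_L^\tp A(j)b(i)=p(i,j)-\bar p$, so the depth is $2$. This happens, for instance, if $\pi$ is uniform and $p(i,j)=\ind{i=j}$. \hfill$\Diamond$
\end{example}

\begin{example}
Let $\pi$ be uniform. Suppose that a group acts on the queues and on the background states, preserves the rates $\lambda_l(i)$ and $\mu_{lm}(i)$, and is transitive on the background states. An instance is a ring of identical cells with one moving hot spot. For each $a\ge0$, the centered function $i\mapsto\one^\tp M^ab(i)$ is then constant, and hence zero. So the total population has depth at least $2$, whatever the values of the rates. \hfill$\Diamond$
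\end{example}

\section{Convergence results: a multiscale diffusion limit}\label{sec:multi}

The background process will turn out to move $Q^n/n$ by an amount $\eps^k$ along $E_k$. The Poisson noise has order $n^{-1/2}$. We therefore set $s_k=\min\{\eps^{-k},\sqrt n\}$, $s_\infty=\sqrt n$, and
\[
\Delta_n=\sum_ks_kP_k,\qquad U^n(t)=\Delta_n\Big(\frac1nQ^n(t)-\rho(t)\Big).
\]
The limit involves the projection $\Pi=\sum_{k\alpha\ge1}P_k=\Pi_{\lceil1/\alpha\rceil}$ and the coefficients
\begin{gather*}
M^\circ=\sum_{k\alpha<1}P_kMP_k+\Pi M\Pi,\qquad N(i)=\sum_{2\le k\le r,\ k\alpha\le1}P_kA(i)P_{k-1},\\
F(u,i,t)=N(i)u+\ind{\alpha\le1}b(i,t).
\end{gather*}
Let $B'$ be a two-sided standard Brownian motion in $\R^L$, independent of $B$. Weak convergence of processes, written $\Rightarrow$, refers to the $J_1$ topology on $[0,\infty)$. The next theorem does not require Assumption~\ref{as:ss}.

\begin{theorem}\label{thm:multi}
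If $U^n(0)\Rightarrow U(0)$, then $U^n\Rightarrow U$, where $U(0)$ is independent of $(B,B')$ and
\begin{equation}\label{eq:sde}
\dd U=\Big(M^\circ U+\sum_i\pi_i\hat N(i)F(U,i,t)\Big)\dd t+\sum_iF(U,i,t)\,\dd B_i+\Pi\,\Lambda^\pi(\rho(t))^{1/2}\,\dd B'.
\end{equation}
\end{theorem}

The hypothesis holds, for example, if $Q^n(0)=\lfloor n\rho(0)\rfloor$. For $\alpha\ge1$ we have $\Delta_n=\sqrt n\,I$, and \eqref{eq:sde} is the limit in \cite[Theorem~4.6]{JMDW} for the present rates. For $\alpha<1$ that limit is the first block $P_1U$, and the remaining blocks describe what it scales away.

\section{Convergence results: the steady state}\label{sec:steady}

Assumption~\ref{as:ss} is in force throughout this section.

\subsection{The limit and its phase transitions}
For $1\le k\le r$, let $M_k=P_kMP_k$, viewed as a map on $E_k$. It is stable, because $M$ is block triangular by \eqref{eq:flag}. Put $N_1(i)=b(i)$ and $\Gamma_1=0$, and for $k\ge2$ put
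\[
N_k(i)=P_kA(i)P_{k-1},\qquad \Gamma_k=\sum_i\pi_i\hat N_k(i)N_{k-1}(i).
\]
Starting from $Z_{-1}=0$ and $Z_0=1$, define continuous stationary processes $Z_k$ with values in $E_k$ by
\begin{equation}\label{eq:Z}
Z_k(t)=\int_{-\infty}^te^{M_k(t-s)}\Big(\sum_iN_k(i)Z_{k-1}(s)\,\dd B_i(s)+\Gamma_kZ_{k-2}(s)\,\dd s\Big).
\end{equation}
They do not depend on $\alpha$. The Poisson noise is represented by
\[
G(t)=\int_{-\infty}^te^{M(t-s)}\Lambda^\pi(\rho)^{1/2}\,\dd B'(s).
\]
Since $M\diag(\rho)+\diag(\rho)M^\tp+\Lambda^\pi(\rho)=0$, the covariance matrix of $G(t)$ is $\diag(\rho)$.

\begin{theorem}\label{thm:ss}
For every $\alpha>0$,
\begin{equation}\label{eq:Ustar}
U^n\;\Rightarrow\;U^*:=\sum_{k\le r,\ k\alpha\le1}Z_k+\Pi G .
\end{equation}
All moments of $U^n(0)$ converge to those of $U^*(0)$, and the covariance matrix of $U^*(0)$ is nonsingular.
\end{theorem}

The last statement means that no direction is left unresolved. To describe the limit in a given direction, let $\mathcal H_k$ be the $k$-th Wiener chaos of the increments of $B$ on $(-\infty,0]$, and let $\mathcal P_k=\mathcal H_k\oplus\mathcal H_{k-2}\oplus\cdots$.

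\begin{corollary}\label{cor:scalar}
If $v$ has depth $\kappa$, then
\[
s_\kappa\,v^\tp\Big(\frac1nQ^n-\rho\Big)\;\Rightarrow\;
\begin{cases}
v^\tp Z_\kappa&\text{if }\alpha<1/\kappa,\\
v^\tp Z_\kappa+v^\tp G&\text{if }\alpha=1/\kappa,\\
v^\tp G&\text{if }\alpha>1/\kappa.
\end{cases}
\]
For finite $\kappa$, the variable $v^\tp Z_\kappa(0)$ lies in $\mathcal P_\kappa$ and has a nonzero component in $\mathcal H_\kappa$. If $\kappa\ge2$ and $\alpha\le1/\kappa$, the limit is not Gaussian.
\end{corollary}

The depth also determines the overdispersion, even where the Poisson noise hides it.

\begin{theorem}\label{thm:poisson}
Let $v$ be the indicator vector of a nonempty set of queues, and let $\kappa$ be its depth.
\begin{itemize}
\item[(i)] If $\kappa=\infty$, then $v^\tp Q^n(0)$ is Poisson with mean $nv^\tp\rho$ for every $n$.
\item[(ii)] If $\kappa<\infty$, then $v^\tp Q^n(0)$ is not Poisson for any $n$, and
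\[
\Var\big(v^\tp Q^n(0)\big)-\E\,v^\tp Q^n(0)\sim n^{2-\kappa\alpha}\Var\big(v^\tp Z_\kappa(0)\big),
\]
where the last variance is positive. The total variation distance between $v^\tp Q^n(0)$ and the Poisson law with mean $nv^\tp\rho$ tends to zero if and only if $\alpha>1/\kappa$.
\end{itemize}
\end{theorem}

In particular there is a gap: if the variance exceeds the mean by $o(n^{2-L\alpha})$, then the marginal is exactly Poisson at every speed of the background process.

\subsection{Which depths occur}
A finite depth is at most $L$. This value is attained even without routing.

\begin{example}\label{ex:parallel}
Let $\xi\ne0$ be a centered function with $|\xi|\le1$. Take distinct $c_1,\dots,c_q\in[-\frac12,\frac12]$, and put $C=\diag(c)$ and $\beta_l=\delta/\prod_{m\ne l}(c_l-c_m)$, where $\delta>0$ is so small that all $|\beta_l|\le\frac12$. By the formula for divided differences,
\begin{equation}\label{eq:divdiff}
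\one^\tp C^a\beta=0\quad(0\le a\le q-2),\qquad \one^\tp C^{q-1}\beta=\delta.
\end{equation}
Consider $q$ parallel queues with $\lambda_l(i)=1+(\beta_l-c_l)\xi(i)$ and $\mu_{l0}(i)=1-c_l\xi(i)$. Then $M=-I$, $\rho=\one$, $A(i)=\xi(i)C$ and $b(i)=\xi(i)\beta$. So $V_k$ is spanned by $\beta,\dots,C^{k-1}\beta$, and the total population has depth $q$.

The limit is explicit. Let $W=\xi^\tp B$ and
\[
z_k(t)=\frac1{k!}\int_0^\infty e^{-s}\big(W(t)-W(t-s)\big)^k\,\dd s,\qquad z_{-1}=0 .
\]
It\^o's formula gives $\dd z_k=(-z_k+\frac12\xi^\tp\Sigma\xi\,z_{k-2})\,\dd t+z_{k-1}\,\dd W$ for $k\ge1$. Comparing with \eqref{eq:Z}, we find $Z_k=z_kP_kC^{k-1}\beta$, and hence $\one^\tp Z_q=\delta z_q$. The choice $q=2$, $c_1=-c_2=\delta=\frac12$, with $\xi=\pm1$ flipping at unit rate, gives \eqref{eq:intro}. \hfill$\Diamond$
\end{example}

For an individual queue, the routing graph restricts the depth further.

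\begin{theorem}\label{thm:depth}
Fix a queue $l$, and let $\ell$ be the largest distance to $l$ in the routing graph, over all queues that have a path to $l$. If $\ell=0$, then the depth of $l$ is $1$ or $\infty$. If $\ell\ge1$, it is at most $L-\ell$ or infinite. For every $\genQ$ and all $1\le\ell<L$, the value $L-\ell$ is attained in a feedforward network.
\end{theorem}

For instance, the last queue of a tandem has depth $1$ or $\infty$.

\subsection{Which limits occur}
Call a network \emph{routing-modulated} if it is feedforward and neither the total arrival rate $\sum_l\lambda_l(i)$ nor any service rate $\sum_m\mu_{lm}(i)$ depends on $i$. Fix $\genQ$. Let $\mathcal Z_k$ be the set of laws on $C[0,\infty)$ of the processes $e_l^\tp Z_k$, where $l$ is a queue of depth $k$ in a routing-modulated network. By Corollary~\ref{cor:scalar}, each of these is the limit of $(Q_l^n-n\rho_l)/n^{1-k\alpha/2}$ in one fixed network, for every $\alpha<1/k$. For a functional $\Xi$ of the increments of $B$, let $\Xi(t)$ be the same functional of $B(t+\cdot)$.

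\begin{theorem}\label{thm:dense}
For every irreducible $\genQ$ with $d\ge2$, the following hold.
\begin{itemize}
\item[(i)] For every $k\ge1$ and $\Xi\in\mathcal P_k$, the process $\Xi(\cdot)$ is a limit of members of $\mathcal Z_k$ in the sense of finite-dimensional distributions.
\item[(ii)] The weak closure of $\bigcup_k\mathcal Z_k$ is the set of all stationary laws on $C[0,\infty)$.
\end{itemize}
\end{theorem}

Part (i) is a converse to Corollary~\ref{cor:scalar}: up to approximation, membership of $\mathcal P_k$ is the only constraint at depth $k$. Part (ii) shows, in particular, that the limiting marginals are dense among all distributions on $\R$.

\section{Proofs and auxiliary results}\label{sec:proofs}

We first collect some facts on the background process. We then prove Theorem~\ref{thm:multi}, establish the moment bounds that carry it over to the steady state, and derive the results of Section~\ref{sec:steady} in turn. The letter $K$ denotes constants that do not depend on $n$. For a process $x$ we write $\|x\|_p=\sup_t(\E|x(t)|^p)^{1/p}$.

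\subsection{The background process}
The deviation matrix satisfies $\genQ\hat g=g^\pi-g$. For centered scalar functions $f$ and $g$, this and $\pi^\tp\genQ=0$ give
\begin{equation}\label{eq:carre}
\sum_{i,j}\pi_i\genQ_{ij}\big(\hat f(j)-\hat f(i)\big)\big(\hat g(j)-\hat g(i)\big)=(f\hat g+\hat fg)^\pi=f^\tp\Sigma g.
\end{equation}
If $f$ is centered and $f^\tp\Sigma f=0$, then $\hat f$ is constant by irreducibility, and so $f=0$. Thus $\Sigma$ is positive definite on centered functions. Also $\Sigma\one=0$.

\begin{lemma}\label{lem:filter}
Let $J^n$ be stationary, $H$ a stable matrix, $g$ a centered matrix function, and $p\ge2$. Let $x$ be locally absolutely continuous and adapted to $J^n$, with $\|x\|_p+\|x'\|_p<\infty$. Then $y(t)=\int_{-\infty}^te^{H(t-s)}g(J^n(s))x(s)\,\dd s$ satisfies
\[
\|y\|_p\le K\big(\eps\|x\|_p+\eps^2\|x'\|_p\big),
\]
with $K$ independent of $x$.
\end{lemma}

\begin{proof}
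We have $g(J^n)\,\dd s=\eps^2(\dd\mathcal M-\dd\hat g(J^n))$, where $\mathcal M$ is the Dynkin martingale of $\hat g$. Integration by parts gives
\[
\eps^{-2}y(t)=-\hat g(J^n(t))x(t)+\int_{-\infty}^te^{H(t-s)}\big(\hat g(J^n)x'-H\hat g(J^n)x\big)(s)\,\dd s+\int_{-\infty}^te^{H(t-s)}\,\dd\mathcal M(s)\,x(s).
\]
The first two terms have $L^p$ norm at most $K(\|x\|_p+\|x'\|_p)$. The martingale $\mathcal M$ has bounded jumps, which occur at rate at most $K\eps^{-2}$. Kunita's inequality \cite[Theorem~4.4.23]{App} therefore bounds the $p$-th moment of the integral of a predictable $\phi$ against $\mathcal M$ by
\[
K\,\E\Big(\eps^{-2}\int|\phi|^2\,\dd s\Big)^{p/2}+K\eps^{-2}\,\E\int|\phi|^p\,\dd s .
\]
By Minkowski's inequality, the third term has $L^p$ norm at most $K(\eps^{-1}+\eps^{-2/p})\|x\|_p\le2K\eps^{-1}\|x\|_p$.
\end{proof}

\subsection{Proof of the multiscale limit}
We prove Theorem~\ref{thm:multi} in four steps.

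\emph{Step 1.} We identify the scaled coefficients. Put
\[
M^n=\Delta_nM\Delta_n^{-1},\qquad N^n(i)=\eps\Delta_nA(i)\Delta_n^{-1},\qquad \Pi^n=\Delta_n/\sqrt n .
\]
Clearly $\Pi^n\to\Pi$. The $(k,k')$ block of $M^n$ is $(s_k/s_{k'})P_kMP_{k'}$. It vanishes for $k>k'$ by \eqref{eq:flag}. For $k\le k'$, the ratio $s_k/s_{k'}$ equals $1$ if $k=k'$ or $k\alpha\ge1$, and it tends to $0$ otherwise. Hence $M^n\to M^\circ$.

The $(k,k')$ block of $N^n(i)$ is $O(\eps)$ for $k\le k'$. For $k>k'$ it vanishes unless $k=k'+1\le r$, by \eqref{eq:flag} and the invariance of $V_r$. The factor $\eps s_k/s_{k-1}$ equals $1$ if $k\alpha\le1$, and it tends to $0$ otherwise. Hence $N^n(i)\to N(i)$. Finally, $\Delta_nb(i,t)=s_1b(i,t)$ and $\eps s_1\to\ind{\alpha\le1}$. So the centered function
\[
F^n(u,i,t)=N^n(i)u+\eps s_1b(i,t)
\]
converges to $F$ locally uniformly.

\emph{Step 2.} We remove the fast drift. The drift of $y=Q^n/n-\rho$ in background state $i$ is $My+A(i)y+b(i,t)$. Let $f(u,i,t)$ be a polynomial of degree at most two in $u$, with coefficients that are $C^1$ in $t$. On such functions the generator of $(U^n,J^n,t)$ is exactly
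\begin{equation}\label{eq:gen}
\mathcal G^nf=\eps^{-2}\genQ f+\partial_tf+(M^nu+\eps^{-1}F^n)\cdot\nabla f+\tfrac12\operatorname{tr}\big(\Pi^n\Lambda(i,x)\Pi^n\nabla^2f\big),
\end{equation}
where $x=\rho(t)+\Delta_n^{-1}u$. Note that $\Delta_n^{-1}\to0$. Define
\[
\tilde U^n(t)=U^n(t)+\eps\hat F^n(U^n(t),J^n(t),t).
\]
Fix $T,R>0$, and let $\tau$ be the minimum of $T$ and the first time that $|\tilde U^n|$ or its left limit reaches $R$. For large $n$, the process $U^n$ is bounded by a constant before $\tau$, and $\tilde U^n-U^n=O(\eps)$ there. The jumps of $\tilde U^n$ on $(0,\tau]$ are $O(\eps+n^{-1/2})$. All error terms below are uniform before $\tau$.

Since $\genQ\hat F^n=-F^n$, the terms of order $\eps^{-1}$ cancel when \eqref{eq:gen} is applied to $u+\eps\hat F^n$. So the drift of $\tilde U^n$ is $g_1(U^n,J^n,t)+o(1)$, where
\[
g_1(u,i,t)=M^\circ u+\hat N(i)F(u,i,t).
\]
The queues and the background process never jump together. Hence the predictable covariation of the martingale part of $\tilde U^n$ has density $g_2(U^n,J^n,t)+o(1)$, where, with $w^{\otimes2}=ww^\tp$,
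\[
g_2(u,i,t)=\sum_j\genQ_{ij}\big(\hat F(u,j,t)-\hat F(u,i,t)\big)^{\otimes2}+\Pi\Lambda(i,\rho(t))\Pi .
\]
The average $g_1^\pi$ is the drift in \eqref{eq:sde}. By \eqref{eq:carre}, the average $g_2^\pi$ is its diffusion matrix.

\emph{Step 3.} We average. Let $g$ be an entry of $g_1$ or $g_2$. By \eqref{eq:gen}, $\mathcal G^n(\eps^2\hat g)=g^\pi-g+O(\eps)$. The Dynkin martingale of $\eps^2\hat g$ has jumps of size $O(\eps^2)$ at rate $O(\eps^{-2})$, and jumps of size $O(\eps^2n^{-1/2})$ at rate $O(n)$. Its predictable variation at $\tau$ is therefore $O(\eps^2)$. By Doob's inequality,
\[
\sup_{t\le\tau}\Big|\int_0^t\big(g(U^n(s),J^n(s),s)-g^\pi(\tilde U^n(s),s)\big)\,\dd s\Big|\to0\quad\text{in probability.}
\]

\emph{Step 4.} We apply \cite[Theorem~7.4.1]{EK}, with time as an extra coordinate. That theorem gives convergence to a diffusion with continuous coefficients and a well-posed martingale problem, provided that the initial laws converge and that two conditions hold up to each $\tau$. The largest jumps of the process and its drift part must vanish in $L^2$, and those of its predictable covariation in $L^1$. Moreover, the drift part and the predictable covariation must be uniformly close in probability to the time integrals of the limiting coefficients along the process.

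Here the drift part and the predictable covariation are continuous, and the remaining conditions were checked in Steps 2 and 3. Equation \eqref{eq:sde} is well posed because it is affine in $U$. Hence $\tilde U^n\Rightarrow U$, and therefore $U^n\Rightarrow U$. \qed

\subsection{The conditional mean}
From now on Assumption~\ref{as:ss} holds. Let $\Phi(t,s)$ be the transition matrix of the equation $x'=M(J^n)x$. Its $(m,l)$ entry is the probability, given $J^n$, that a job in queue $l$ at time $s$ is in queue $m$ at time $t$. So its $\ell^1$ operator norm is at most $1$.

Divide $[0,1]$ into $L$ equal intervals. From any initial state, with positive probability $J^n$ spends positive time in every state during each interval. On that event every job can follow a path to $0$, and so $\Phi(1,0)$ has norm less than $1$. By submultiplicativity and the Markov property, for fixed $n$ all moments of $\Phi(t,s)$ decay exponentially in $t-s$. Hence
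\[
X^n(t)=\int_{-\infty}^t\Phi(t,s)\lambda(J^n(s))\,\dd s
\]
is stationary, has finite moments, and solves $x'=\lambda(J^n)+M(J^n)x$. Given $J^n$, the arrivals are Poisson and the jobs move independently. So the entries of $Q^n(t)$ are conditionally independent Poisson variables with means $nX^n(t)$; cf.\ \cite{CPW}. Put $Y^n=X^n-\rho$.

\begin{lemma}\label{lem:moments}
For every $n$, the process $Y^n$ takes values in $V_r$. For $1\le k\le r$ and $p\ge2$, we have $\|\Pi_kY^n\|_p=O(\eps^k)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We have $(Y^n)'=M(J^n)Y^n+b(J^n)$, and so $Y^n(t)=\int_{-\infty}^t\Phi(t,s)b(J^n(s))\,\dd s$. This lies in $V_r$, which contains every $b(i)$ and is invariant under every $M(i)$.

Let $y_k=\Pi_kY^n$. By \eqref{eq:flag}, $\Pi_kM=\Pi_kM\Pi_k$. For $k\ge2$ we also have $\Pi_kb(i)=0$ and $\Pi_kA(i)=\Pi_kA(i)\Pi_{k-1}$. Therefore
\[
y_1'=My_1+A(J^n)y_1+b(J^n),\qquad y_k'=\Pi_kMy_k+\Pi_kA(J^n)y_{k-1}\quad(k\ge2),
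\]
and $\Pi_kM$ is stable on $V_{k-1}^\perp$. We show by induction that $\|y_k\|_p=O(\eps^k)$ and $\|y_k'\|_p=O(\eps^{k-1})$.

For $k=1$ we have $\|y_1'\|_p\le K(1+\|y_1\|_p)$. Lemma~\ref{lem:filter} with $x=(y_1,1)$ then gives $\|y_1\|_p\le K\eps(1+\|y_1\|_p)$. Since $\|y_1\|_p$ is finite, both bounds follow. For $k\ge2$, Lemma~\ref{lem:filter} with $x=y_{k-1}$ gives $\|y_k\|_p\le K(\eps\cdot\eps^{k-1}+\eps^2\cdot\eps^{k-2})$. The bound on $y_k'$ follows from its equation.
\end{proof}

In particular, the moments of $X^n$ are bounded as $n\to\infty$. The conditional Poisson property then gives
\begin{equation}\label{eq:poisnoise}
\|Q^n/n-X^n\|_p=O(n^{-1/2}).
\end{equation}

\subsection{Proof of the steady-state limit}

\begin{lemma}\label{lem:chaos}
Let $1\le k\le r$ and $0\ne v\in E_k$. Then $v^\tp Z_k(0)\in\mathcal P_k$, and its component in $\mathcal H_k$ is nonzero.
\end{lemma}

\begin{proof}
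An It\^o integral raises the chaos order by one, and a time integral preserves it. So the first claim follows from \eqref{eq:Z} by induction. Moreover, the component $Z_k^*$ of order $k$ satisfies \eqref{eq:Z} with $Z_{k-1}^*$ in place of $Z_{k-1}$ and without the term in $\Gamma_k$. Here $Z_0^*=1$. For $v\in E_k$, the It\^o isometry gives
\[
\E\big(v^\tp Z_k^*(0)\big)^2=\int_0^\infty\E\,f_s^\tp\Sigma f_s\,\dd s,\qquad f_s(i)=v^\tp e^{M_ks}N_k(i)Z_{k-1}^*(0).
\]
Suppose that this is zero. Each $f_s$ is centered, so $f_s=0$ almost surely. By the lemma for $k-1$, or directly if $k=1$, we get $v^\tp e^{M_ks}N_k(i)=0$ for all $s$ and $i$. Hence $v^\tp M_k^aN_k(i)=0$ for all $a\ge0$.

By \eqref{eq:flag}, $P_kM^a=M_k^aP_k$ on $V_k$, and for $k\ge2$ also $P_kA(i)=N_k(i)$ on $V_{k-1}$. So $v$ is orthogonal to all $M^ab(i)$ if $k=1$, and to all $M^aA(i)V_{k-1}$ if $k\ge2$. Together with $V_{k-1}$, these span $V_k$. Thus $v=0$.
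\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
Write $U^n=\Delta_n(Q^n/n-X^n)+\sum_{k\le r}s_kP_kY^n$. By \eqref{eq:poisnoise} and Lemma~\ref{lem:moments}, $U^n(0)$ is bounded in every $L^p$ as $n\to\infty$. By Theorem~\ref{thm:multi}, every sequence $n\to\infty$ has a subsequence along which $U^n$ converges to a solution $U$ of \eqref{eq:sde}. This solution is stationary and has finite moments.

The process $U^*$ also solves \eqref{eq:sde}. Indeed, for $k\alpha<1$ the $P_k$ block of \eqref{eq:sde} is the differential form of \eqref{eq:Z}. Since $\Pi M\Pi=\Pi M$, the process $\Pi G$ solves the $\Pi$ block with only the forcing by $B'$. There is further forcing of that block only if $k\alpha=1$ for some $k\le r$. That forcing lies in $E_k$, on which $\Pi M\Pi$ acts as $M_k$, and so it contributes $Z_k$.

Order the blocks as $P_1,P_2,\dots,\Pi$. Each block solves a linear equation with a stable matrix, and its forcing depends only on earlier blocks. By induction over the blocks, two square-integrable solutions driven by the same noise approach each other exponentially fast in $L^2$. As $U$ and $U^*$ are both stationary, they have the same law. This proves \eqref{eq:Ustar}. The moments converge by uniform integrability.

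Finally, let $v\ne0$. If $\Pi v\ne0$, then $\Var(v^\tp U^*(0))\ge v^\tp\Pi\diag(\rho)\Pi v>0$, because $G$ is independent of $B$. Otherwise, take the largest $k$ with $P_kv\ne0$. Then $k\alpha<1$, and $v^\tp U^*(0)$ has a nonzero component in $\mathcal H_k$ by Lemma~\ref{lem:chaos}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
We have $P_kv=0$ for $k<\kappa$ and $P_\kappa v\ne0$. The process in question equals $\sum_{k\ge\kappa}(s_\kappa/s_k)v^\tp P_kU^n$. If $\kappa\alpha<1$, only the term $k=\kappa$ survives in the limit. If $\kappa\alpha\ge1$, the process equals $v^\tp U^n$, and $\Pi v=v$. So the convergence follows from \eqref{eq:Ustar}, and the statement on chaos components from Lemma~\ref{lem:chaos}.

A Wiener polynomial $\Xi$ of degree exactly $\kappa$ satisfies $\mathbb P(|\Xi|>x)\ge\exp(-cx^{2/\kappa})$ for some $c$ and all large $x$ \cite[Theorem~6.12]{Janson}. For $\kappa\ge2$ this excludes a Gaussian law.
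\end{proof}

\subsection{Proof of the Poisson criterion}
We prove Theorem~\ref{thm:poisson}. The variable $v^\tp Q^n(0)$ is mixed Poisson with parameter $nv^\tp X^n(0)$. So its variance exceeds its mean by $n^2\Var(v^\tp Y^n(0))$. If $\kappa=\infty$, then $v^\tp Y^n=0$ by Lemma~\ref{lem:moments}, which proves (i). Now let $\kappa<\infty$.

\emph{Step 1.} We determine the variance. The law of $Y^n$ depends on $n$ and $\alpha$ only through $\eps$, so to study it we may assume that $\alpha<1/\kappa$. Then \eqref{eq:poisnoise} and Corollary~\ref{cor:scalar} give
\begin{equation}\label{eq:Ylimit}
\eps^{-\kappa}v^\tp Y^n\to v^\tp Z_\kappa\quad\text{in finite-dimensional distributions, as }\eps\to0.
\end{equation}
The moments converge by Lemma~\ref{lem:moments}, and the limiting variance is positive by Lemma~\ref{lem:chaos}. This gives the stated asymptotics for every $\alpha$.

\emph{Step 2.} We turn to total variation. By the Hellinger bound, Poisson laws with means $x$ and $y$ are at distance at most $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$. So the distance in (ii) is at most $K\sqrt n\,\E|v^\tp Y^n(0)|=O(n^{(1-\kappa\alpha)/2})$, which vanishes if $\kappa\alpha>1$. If $\kappa\alpha\le1$, normalize a Poisson variable with mean $nv^\tp\rho$ as in Corollary~\ref{cor:scalar}. It converges in law to $\ind{\kappa\alpha=1}v^\tp G(0)$. The limit for the queues has a strictly larger variance, so the distance does not vanish.

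\emph{Step 3.} We show that $\Var(v^\tp X^n(0))>0$ for each fixed $n$. Drop the index $n$, and let $\mathcal N$ be the space of all $w$ for which $w^\tp X(0)$ is almost surely constant. For $w\in\mathcal N$ put $\phi_i(x)=w^\tp(\lambda(i)+M(i)x)$. The path $w^\tp X$ is constant, so its right derivative $\phi_{J(t)}(X(t))$ vanishes.

Let $0<t\le1$. Given the past up to time $0$, the event $J(t)=i$ has positive probability, and $|X(t)-X(0)|\le Kt(1+|X(0)|)$ always holds. Hence $|\phi_i(X(0))|\le Kt(1+|X(0)|)$ almost surely. Letting $t\downarrow0$ gives $\phi_i(X(0))=0$ for every $i$.

It follows that $M(i)^\tp\mathcal N\subset\mathcal N$, and so $M^\tp\mathcal N=\mathcal N$ because $M$ is invertible. Averaging over $i$ gives $w^\tp MY(0)=0$ for all $w\in\mathcal N$, so that $Y(0)\in\mathcal N^\perp$. Therefore $w^\tp b(i)=\phi_i(X(0))-w^\tp M(i)Y(0)=0$. Thus $\mathcal N^\perp$ contains every $b(i)$ and is invariant under every $M(i)$, and hence it contains $V_r$. As $\kappa<\infty$, we conclude that $v\notin\mathcal N$. \qed

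\subsection{Proof of the depth bounds}
We prove Theorem~\ref{thm:depth}. If $\ell=0$, then $e_l^\perp$ is invariant under every $M(i)$. So it contains $V_r$ as soon as it contains $V_1$, and the depth is $1$ or $\infty$.

In general, the entry $(M^a)_{lm}$ is positive if the distance from $m$ to $l$ equals $a$, and it is zero if that distance exceeds $a$. So the $\ell+1$ rows $e_l^\tp M^a$, $0\le a\le\ell$, are linearly independent. If $l$ has finite depth $\kappa$, these rows all annihilate $V_{\kappa-1}$, whose dimension is at least $\kappa-1$. Hence $\kappa-1\le L-\ell-1$.

For sharpness, take the network of Example~\ref{ex:parallel} with $q=L-\ell$. Append a tandem $q+1\to\dots\to L\to0$ with unit rates and no external arrivals. For $m\le q$, split the service rate as $\mu_{m,q+1}(i)=\frac12$ and $\mu_{m0}(i)=\frac12-c_m\xi(i)$. For $x\in\R^q$ we then have
\[
b(i)=\xi(i)(\beta,0),\qquad A(i)(x,0)=\xi(i)(Cx,0),\qquad M(x,0)=-(x,0)+\tfrac12(\one^\tp x)e_{q+1}.
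\]
By \eqref{eq:divdiff}, $V_{q-1}$ is spanned by the vectors $(C^a\beta,0)$ with $a\le q-2$, so it is orthogonal to $e_L$. On the other hand, $V_q$ contains $M^\ell(C^{q-1}\beta,0)$, whose last entry is $\delta/2$. So queue $L$ has depth $q$. \qed

\subsection{Proof of the density theorem}
For $h>0$ let $\mathcal S_hx(t)=\int_{-\infty}^the^{-h(t-s)}x(s)\,\dd s$. Then
\begin{equation}\label{eq:smooth}
\E\sup_{0\le t\le T}|\mathcal S_hx(t)|\le\int_{-\infty}^The^{hs}\,\E|x(s)|\,\dd s .
\end{equation}
So if $\E|x_j(s)|$ is bounded and tends to zero for each $s$, then $\mathcal S_hx_j\to0$ uniformly on compacts in probability.

Let $\xi_1,\dots,\xi_q$ be centered functions bounded by $1$, let $\theta_1,\dots,\theta_q\ge1$, and put
\[
\zeta_a(t)=\int_{-\infty}^te^{-\theta_a(t-s)}\,\xi_a^\tp\dd B(s),\qquad a=1,\dots,q.
\]
We call a random variable \emph{$k$-elementary} if it is not almost surely zero and equals $\varphi(\zeta(0))$, for some such $\zeta$ and some homogeneous polynomial $\varphi(z)=\sum_{|\nu|=k}\varphi_\nu z^\nu$. Here $\nu$ is a multi-index. The next lemma builds a network that computes a given elementary variable. It represents a signed quantity as a difference of two positive ones, a standard device in chemical computing \cite{OK}.

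\begin{lemma}\label{lem:realize}
If $\Xi$ is $k$-elementary, $k\ge1$ and $h>0$, then the law of $\mathcal S_h\Xi(\cdot)$ belongs to $\mathcal Z_k$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We construct the network. It has an output queue $*$ with service rate $h$. For each multi-index $\nu$ with $1\le|\nu|\le k$ and each sign $\sigma=\pm1$, it has a queue $(\nu,\sigma)$ with service rate $\theta\cdot\nu\ge1$. Write $e_a$ for the unit multi-indices, and let $\gamma>0$. In background state $i$,
\begin{itemize}
\item[$\circ$] the external arrival rate at $(e_a,\sigma)$ is $\gamma(1+\sigma\xi_a(i))/(2q)$;
\item[$\circ$] for $|\nu|<k$, a job moves from $(\nu,\sigma)$ to $(\nu+e_a,\sigma')$ at rate $(1+\sigma\sigma'\xi_a(i))/(2q)$;
\item[$\circ$] for $|\nu|=k$ and $\varphi_\nu\ne0$, a job moves from $(\nu,\operatorname{sgn}\varphi_\nu)$ to $*$ at rate $2h|\varphi_\nu|\,\nu!\,q^k/\gamma$.
\end{itemize}
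All other service completions leave the network. The arrival rates add up to $\gamma$. At each queue the rates in the second item add up to $1$, and we take $\gamma$ so large that those in the third item are at most $1$. This defines a routing-modulated network, in which every queue is visited and has a path to $0$.

\emph{Step 2.} We compute its conditional mean. Put $x_\nu^\pm=X^n_{\nu,+1}\pm X^n_{\nu,-1}$ and $x_0^\pm=\gamma$. The equation for $X^n$ reads
\[
(x_\nu^+)'=-(\theta\cdot\nu)x_\nu^++\frac1q\sum_{a:\nu_a\ge1}x^+_{\nu-e_a},\qquad
(x_\nu^-)'=-(\theta\cdot\nu)x_\nu^-+\frac1q\sum_{a:\nu_a\ge1}\xi_a(J^n)\,x^-_{\nu-e_a}.
\]
By induction on $|\nu|$, these systems have unique stationary solutions. So each $x_\nu^+$ is constant, and differentiation shows that
\[
x_\nu^-=\frac{\gamma\,\eta^\nu}{q^{|\nu|}\,\nu!},\qquad\text{where}\quad\eta_a(t)=\int_{-\infty}^te^{-\theta_a(t-s)}\xi_a(J^n(s))\,\dd s .
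\]
The flow into $*$ is therefore a constant plus $h\varphi(\eta)$. The same computation with all $\xi_a$ replaced by zero describes the averaged network, so this constant is $h\rho_*$. By homogeneity,
\begin{equation}\label{eq:exact}
\eps^{-k}Y^n_*=\mathcal S_h\varphi(\eta/\eps).
\end{equation}

\emph{Step 3.} We pass to the limit. Lemma~\ref{lem:filter} with $x=1$ shows that $\eta/\eps$ is bounded in every $L^p$. By the functional central limit theorem for occupation times \cite[Theorem~5.1]{JMDW}, the processes $\eps^{-1}\int_0^t\xi_a(J^n)\,\dd s$ converge jointly to $\xi_a^\tp B$. If the integrals defining $\eta$ and $\mathcal S_h$ are cut off at time $-T$, the right side of \eqref{eq:exact} becomes a continuous functional of these processes started at $-T$. The moment bound and \eqref{eq:smooth} show that the cut-off error vanishes as $T\to\infty$, uniformly in $\eps$. Hence $\eps^{-k}Y_*^n\Rightarrow y:=\mathcal S_h\Xi(\cdot)$, and the variances converge.

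If $y(0)$ were constant, then $\Xi(\cdot)=y+y'/h$ would be constant as well. The homogeneous polynomial $\varphi$ would then be constant, hence zero, on the support of $\zeta(0)$, which is a linear subspace. This was excluded. So $\Var Y_*^n(0)$ has exact order $\eps^{2k}$. By Theorem~\ref{thm:poisson}, queue $*$ has depth $k$. By \eqref{eq:Ylimit}, $e_*^\tp Z_k$ has the law of $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $\mathcal C$ be the weak closure of $\bigcup_k\mathcal Z_k$. We say that a process is in $\mathcal C$ if its law on $[0,\infty)$ is. All members of $\mathcal C$ are stationary.

\emph{Step 1.} We show that the $k$-elementary variables are dense in $\mathcal P_k$. The functions $e^{-\theta s}$, $\theta=1,2,\dots$, span a dense subspace of $L^2(0,\infty)$. Since also $\one^\tp B=0$ and $\Sigma\ne0$, the Gram-Schmidt procedure gives an infinite orthonormal basis $\chi_1,\chi_2,\dots$ of $\mathcal H_1$ that consists of $1$-elementary variables. By the Hermite expansion, $\mathcal P_k$ is the closed span of the monomials in the $\chi_a$ of degrees $k,k-2,\dots$. Multiply a monomial of degree $k-2j$ by $(m^{-1}\sum_{a\le m}\chi_a^2)^j$. The product is homogeneous of degree $k$, and it converges to the monomial in $L^2$ as $m\to\infty$. A nonzero linear combination of $k$-elementary variables is $k$-elementary, so density follows.

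Now let $\Xi\in\mathcal P_k$, and take $k$-elementary $\Xi_j\to\Xi$. The map $t\mapsto\Xi(t)$ is continuous in $L^2$. Hence $\mathcal S_j\Xi_j(t)\to\Xi(t)$ in $L^2$ for each $t$, and Lemma~\ref{lem:realize} gives (i). By \eqref{eq:smooth} we also obtain
\begin{equation}\label{eq:inC}
\mathcal S_h\Xi(\cdot)\in\mathcal C\qquad\text{for all }h>0,\ k\ge1,\ \Xi\in\mathcal P_k .
\end{equation}

\emph{Step 2.} We build a random clock. Choose $\xi$ so that $W=\xi^\tp B$ is a standard Brownian motion. For $\omega,\delta>0$ put
\[
\psi_\delta(t)=\sqrt{2\delta}\int_{-\infty}^te^{(\mathrm i\omega-\delta)(t-s)}\,\dd W(s).
\]
Direct computation gives
\[
\E|\psi_\delta(0)|^2=1,\qquad \E\,\psi_\delta(0)^2=\frac{\delta}{\delta-\mathrm i\omega},\qquad \E\big|\psi_\delta(t)-e^{\mathrm i\omega t}\psi_\delta(0)\big|^2=2-2e^{-\delta|t|}.
\]
So as $\delta\downarrow0$, $\psi_\delta(0)$ converges in law to a rotation-invariant complex Gaussian variable $\psi$.

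Let $f$ be an even real polynomial on $\mathbb C=\R^2$. Then $f(\psi_\delta(0))\in\mathcal P_k$ for large even $k$, so $\mathcal S_hf(\psi_\delta)\in\mathcal C$ by \eqref{eq:inC}. By \eqref{eq:smooth}, replacing $\psi_\delta(t)$ with $e^{\mathrm i\omega t}\psi_\delta(0)$ changes this process by an amount that vanishes as $\delta\downarrow0$. The resulting process is a continuous function of $\psi_\delta(0)$. Hence
\begin{equation}\label{eq:clock}
\mathcal S_hf(e^{\mathrm i\omega\,\cdot}\psi)\in\mathcal C .
\end{equation}
Even polynomials are dense among the even functions in $L^2$ of the law of $\psi$. By rotation invariance and \eqref{eq:smooth}, \eqref{eq:clock} extends to all bounded even Borel functions $f$.

\emph{Step 3.} Let $R$ be a bounded continuous stationary process, extended to all of $\R$. Since $|\psi|$ has no atoms, we can realize it as $R(t)=\Psi(|\psi|,t)$ with $\Psi$ bounded and Borel. Fix $T_0>0$, and choose $\omega$ so that $e^{2\mathrm i\omega t}$ has period $T_0$. Let $\vartheta(z)\in[0,1)$ be the argument of $z^2$, measured in full turns. The function $f(z)=\Psi(|z|,T_0\vartheta(z))$ is even, and
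\[
f(e^{\mathrm i\omega t}\psi)=R\big((\Theta+t)\bmod T_0\big),
\]
where $\Theta=T_0\vartheta(\psi)$ is uniform on $[0,T_0)$ and independent of $R$. The right side differs from $R(\Theta+t)$ with probability at most $|t|/T_0$, and $R(\Theta+\cdot)$ has the law of $R$. Letting $T_0\to\infty$ in \eqref{eq:clock} and using \eqref{eq:smooth}, we obtain $\mathcal S_hR\in\mathcal C$.

As $h\to\infty$, $\mathcal S_hR\to R$ uniformly on compacts, so $R\in\mathcal C$. Every continuous stationary process is the limit of its truncations, and (ii) follows.
\end{proof}

\end{document}
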